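# What the moments know about the large deviations of sums of Weibull-like random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n$ be a sum of $n$ centered i.i.d. random variables with $\log \mathbb P(X\ge x)\sim -qx^{1-\epsilon}$ and $x^{\epsilon-1}\log\mathbb P(X\le -x)\to -q_-$, where $0<\epsilon<1$ and $q\le q_-\le\infty$. At the scale $n^{1/(1+\epsilon)}$, the rate function of the upper deviations of $S_n$ has a corner, where the Gaussian behavior ends. We ask whether random variables with exactly the same moments as $S_n$ must have the same rate function. We prove that they must, except in one bounded window around the corner. The window is empty if and only if $q_-=\infty$ and $\epsilon\le 1/2$. Under an additional assumption on the density of $X$, we find all the rate functions that occur inside the window. This gives the exact constant up to which the moments, or the cumulants, force Gaussian deviations at logarithmic scale.

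## 1 Introduction

The estimation of a distribution function from its moments goes back to Chebyshev, Markov and Stieltjes; see [1, 7], and [8] for a statistical account. Its main descendant in large deviation theory is the method of cumulants. Suppose that a standardized random variable has cumulants satisfying $|\kappa_j|\le j!^{1+\gamma}/\Delta^{j-2}$ for $j\ge3$. Rudzkis, Saulis and Statulevičius [10] proved that its tail is then Gaussian, with Cramér corrections, up to a small constant times $\Delta^{1/(1+2\gamma)}$. Bentkus and Rudzkis [2] gave an upper bound valid at all levels. No independence is needed, and the survey [4] describes many applications.

Sums of Weibull-like random variables show that the exponent $1/(1+2\gamma)$ cannot be improved. Their deviations were studied by A.V. Nagaev [9]. Brosset, Klein, Lagnoux and Petit [3] computed the rate function at the transition between the Gaussian range and the maximal jump range. Later work on this transition includes [6], on the largest summands, and [12], on subleading corrections.

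Our setting is the following. Let $\epsilon\in(0,1)$ and $r=1-\epsilon$. Let $X$ be a centered random variable of variance $\sigma^2$ such that
$$
\lim_{x\to\infty}x^{-r}\log\mathbb P(X\ge x)=-q,\qquad \lim_{x\to\infty}x^{-r}\log\mathbb P(X\le -x)=-q_-, \tag{1}
$$
where $0<q<\infty$ and $q\le q_-\le\infty$. Assumption (1) is in force throughout. For Theorem 4 only, we also suppose that $X$ has a density $p$ such that, as $x\to\infty$,
$$
\log p(x)\sim -qx^r\qquad\text{and, if } q_-<\infty,\qquad \log p(-x)\sim -q_-x^r. \tag{2}
$$
Nagaev's densities ($q_-=q$) and the centered Weibull laws of shape $r$ ($q_-=\infty$) satisfy both assumptions.

Let $S_n$ be the sum of $n$ independent copies of $X$. We call a sequence $(Y_n)$ of real random variables *matching* if
$$
\mathbb E[Y_n^k]=\mathbb E[S_n^k]\qquad\text{for all } k,n\ge1 .
$$
Equivalently, $Y_n$ and $S_n$ have the same cumulants. We do not require $Y_n$ to be a sum. Our question is: *does a matching sequence have the same large deviations as $(S_n)$?* The answer marks the limit of every argument that uses only moments or cumulants.

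The answer is yes in the Gaussian range and in the maximal jump range. At the transition, it is yes outside a window $[a,b)$. Unless $q_-=\infty$ and $\epsilon\le1/2$, the corner of the rate function lies strictly inside this window. In that case, under (2), the end of the Gaussian zone can be moved in either direction without changing any moment.

For a matching sequence, [10] covers deviations up to a small multiple of $n^{1/(1+\epsilon)}$. Beyond that, [2] gives only an upper bound, whose exponent is correct up to a constant factor. In the other direction, it has been known since Stieltjes [13] that stretched exponential laws may fail to be determined by their moments, but this does not say which rates can change. To our knowledge, the optimal bounds and the window are new.

The tools are classical. We use weighted potential theory [11], a quantitative form of the Poisson–Jensen argument behind Krein's indeterminacy criterion [1], and the duality argument of the Markov moment problem [7]. That there is a single window comes from a special property of the rate function of [3], given in Lemma 6.

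Section 2 recalls the results of [3] and states ours. Section 3 gathers the tools. The bounds valid for all matching sequences are proved in Section 4, and their optimality in Section 5. Section 6 computes the optimal upper bound when $q_-=q$.

## 2 Main results

Set $\ell_n=n^{1/(1+\epsilon)}$ and $v_n=\ell_n^2/n=\ell_n^r$. For $x\ge0$, let
$$
I_q(x)=\min_{0\le y\le x}\Big\{qy^r+\frac{(x-y)^2}{2\sigma^2}\Big\},\qquad I_\infty(x)=\frac{x^2}{2\sigma^2}.
$$
We define $I$ on $\mathbb R$ by $I(x)=I_q(x)$ and $I(-x)=I_{q_-}(x)$ for $x\ge0$. The following statement is [3, Theorems 1–3]. There, $X$ is centered and satisfies the first half of (1), and the second half is replaced by the existence of a moment of order larger than $2$.

**Theorem 1** (Deviations of the sum [3]).

- *If $n^{1/2}\ll x_n\ll\ell_n$, then $\log\mathbb P(S_n\ge x_n)\sim -x_n^2/(2\sigma^2n)$.*
- *If $x_n\gg \ell_n$, then $\log\mathbb P(S_n\ge x_n)\sim-qx_n^r$.*
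- *For all $x>0$, $v_n^{-1}\log\mathbb P(S_n\ge x\ell_n)\to-I(x)$.*

For $x\ge 0$, one has $I(x)=x^2/(2\sigma^2)$ if and only if $x\le c$, where
$$
c=(1+\epsilon)\big(q\sigma^2(2\epsilon)^{-\epsilon}\big)^{1/(1+\epsilon)}
$$
is the constant called $C_\epsilon$ in [3].

The first two items of Theorem 1 depend on the moments only. In the Gaussian range this also follows from [10].

**Theorem 2** (Gaussian and maximal jump ranges). *Let $(Y_n)$ be matching. If $n^{1/2}\ll x_n\ll\ell_n$ or $x_n\gg\ell_n$, then*
$$
\log\mathbb P(Y_n\ge x_n)\sim\log\mathbb P(S_n\ge x_n).
$$

To describe the transition, let $\mathcal L$ be the set of subharmonic functions $f$ on $\mathbb C$ such that $f(z)\le A\log(2+|z|)$ for some constant $A$. Define
$$
U(z)=\sup\{f(z)\ ;\ f\in\mathcal L,\ f\le I\text{ on }\mathbb R\}. \tag{3}
$$

**Theorem 3** (Transition). *The function $U$ is continuous and increasing on $(0,\infty)$. There are constants $0<a\le c\le b<\infty$, depending only on $(\epsilon,q,q_-,\sigma)$, such that $\{x>0\,;\,U(x)<I(x)\}=(a,b)$ and the following statements hold.*

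*(i) If $q_-=\infty$ and $\epsilon\le1/2$, then $a=c=b$. In all other cases, $a<c<b$.*

*(ii) For every matching sequence and every $x\in(0,a)\cup[b,\infty)$,*
$$
\lim_{n\to\infty}\frac1{v_n}\log\mathbb P(Y_n\ge x\ell_n)=-I(x).
$$

*(iii) For every matching sequence and every $x\in[a,b)$,*
$$
-I(b)\le\liminf_{n\to\infty}\frac1{v_n}\log\mathbb P(Y_n\ge x\ell_n)\le\limsup_{n\to\infty}\frac1{v_n}\log\mathbb P(Y_n\ge x\ell_n)\le-U(x).
$$

Inside the window, the moments impose no other restriction.

**Theorem 4** (Inside the window). *Assume (2) and $a<b$. Let $K$ be a function on $(a,b)$. There is a matching sequence such that*
$$
\lim_{n\to\infty}\frac1{v_n}\log\mathbb P(Y_n\ge x\ell_n)=-K(x)\qquad\text{for all }x\in(a,b)
$$
*if and only if $K$ is nondecreasing and $U\le K\le I(b)$.*

For example, fix $x_0\in[a,\sigma\sqrt{2I(b)}]$, an interval with $c$ in its interior, and take
$$
K(x)=\max\Big(U(x),\ \frac{\min(x,x_0)^2}{2\sigma^2}\Big).
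$$
The resulting sequence has all the cumulants of $(S_n)$, and its Gaussian zone ends at $x_0\ell_n$. So, under (2), $a$ is the exact constant up to which the cumulants of $S_n$ imply the Gaussian rate.

The left tail does not appear in Theorem 1, but for $\epsilon\le1/2$ it decides whether there is a window. The threshold $\epsilon=1/2$ is the classical one for the determinacy of the Weibull law. Indeterminacy does not imply a window, however. If $\epsilon\le 1/2$ and $\log p(-x)\sim -x^{r'}$ with $r<r'<1$, the window is empty, although $X$ may be indeterminate by Krein's criterion.

When the two tails have the same constant, $U$ is given by an integral formula.

**Proposition 5.** *Assume $q_-=q$ and let $\Gamma(u)=|(u^2-a^2)(u^2-b^2)|^{1/2}$. For $a<x<b$,*
$$
U'(x)=\frac{2\Gamma(x)}{\pi}\int_{(0,a)\cup(b,\infty)}\frac{uI'(u)}{\Gamma(u)\,|u^2-x^2|}\,du. \tag{4}
$$
*The endpoints satisfy*
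$$
\int_0^a\frac{uI'(u)}{\Gamma(u)}\,du=\int_b^\infty\frac{uI'(u)}{\Gamma(u)}\,du,\qquad\int_a^bU'(x)\,dx=I(b)-I(a), \tag{5}
$$
*and $U$ is continuously differentiable on $(0,\infty)$.*

In this case, the choice $K=U$ in Theorem 4 removes the corner altogether.

## 3 Preliminary results

We say that a function $f$ is convex (or concave) *in $\log u$* if $t\mapsto f(e^t)$ is convex (or concave). The function $I$ is continuous, vanishes at $0$ and is strictly monotone on each half-line. For $u,w\ge0$, it satisfies $I(-u)\ge I(u)$ and $I(u+w)\le I(u)+qw^r$. Moreover, $I(u)\sim qu^r$ as $u\to\infty$.

**Lemma 6.** *The function $I$ is strictly convex in $\log u$ on $(0,c]$ and on $[c,\infty)$, and $I'(c+)<I'(c-)$.*

*Proof.* The claim on $(0,c]$ is clear. By [3, Section 2], the minimizer $y$ in the definition of $I(x)$ is, for $x>c$, the largest root of
$$
x=y+qr\sigma^2y^{-\epsilon}.
$$
It increases with $x$, starting from $y_c=2\epsilon c/(1+\epsilon)$, and $y_c^{1+\epsilon}=2\epsilon q\sigma^2$. We have $I'(x)=(x-y)/\sigma^2=qry^{-\epsilon}$, so $I'(c+)<c/\sigma^2=I'(c-)$. Finally,
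$$
\frac{d}{dy}\big(xI'(x)\big)=\frac d{dy}\big(qry^r+q^2r^2\sigma^2y^{-2\epsilon}\big)=qr^2y^{-\epsilon}\Big(1-\frac{2\epsilon q\sigma^2}{y^{1+\epsilon}}\Big),
$$
which is positive exactly when $y>y_c$. ∎

We treat the three ranges together. Let $\mu_n$ be the law of $S_n/x_n$, and define a speed $w_n$ and a function $Q$ as follows.

| Case | Range | $w_n$ | $Q(u)$ |
|---|---|---|---|
| (G) | $n^{1/2}\ll x_n\ll\ell_n$ | $x_n^2/n$ | $u^2/(2\sigma^2)$ |
| (T) | $x_n=\ell_n$ | $v_n$ | $I(u)$ |
| (J) | $x_n\gg\ell_n$ | $x_n^r$ | $q\lvert u\rvert^r$ |

In each case, $w_n=\min(x_n^2/n,x_n^r)$ for $n$ large, and $w_n\to\infty$.

**Lemma 7** (Estimates for $\mu_n$). *Let $O$ be an open interval, contained in $(0,\infty)$ in cases (G) and (J). Then*
$$
\liminf \frac1{w_n}\log\mu_n(O)\ge-\inf_OQ. \tag{6}
$$
*Let $B\subset\mathbb R$ be closed, and let $h$ be continuous on $B$ with $h(u)\le A\log(2+|u|)$ for some $A$. Then*
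$$
\limsup\frac1{w_n}\log\int_B(1+u^2)e^{w_nh(u)}\mu_n(du)\le\sup_B(h-Q). \tag{7}
$$

*Proof.* Let $u>0$. By Theorem 1, $w_n^{-1}\log\mu_n[u,\infty)\to-Q(u)$. We claim that
$$
\limsup w_n^{-1}\log\mu_n(-\infty,-u]\le-Q(-u),
$$
with convergence to $-Q(-u)$ in case (T). If $q_-<\infty$, this follows from Theorem 1 applied to $-X$.

Suppose $q_-=\infty$. Let $X'$ be symmetric and independent of $X$, with $\mathbb P(|X'|\ge x)=e^{-q'x^r}$, and let $S_n'$ be the corresponding sum. Theorem 1 applies to $X'-X$ with the constant $q'$, and
$$
\mathbb P(S_n\le-z)\le2\,\mathbb P(S_n'-S_n\ge z). \tag{8}
$$
As $q'\to\infty$, the variance of $X'$ tends to $0$, and we obtain the upper bound.

For the lower bound in case (T), split $S_n$ into $k=\lfloor v_n/M^2\rfloor$ blocks whose lengths differ by at most one. By the central limit theorem, each block is at most $-u\ell_n/k$ with probability tending to $\Phi(-uM/\sigma)$, where $\Phi$ is the standard Gaussian distribution function. Since $M^{-2}\log\Phi(-uM/\sigma)\to-u^2/(2\sigma^2)$ as $M\to\infty$, the claim follows.

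Taking differences of tails and using the strict monotonicity of $Q$, we get (6). For bounded $B$, we get (7) by covering $B$ with finitely many short intervals.

It remains to control large values of $|u|$. Let $z_n\gg n^{1/2}$. Apply Theorem 1 to both tails, using (8) if $q_-=\infty$, along subsequences on which $z_n/\ell_n$ converges in $[0,\infty]$. Since $I_q(x)\ge\min(x^2/(8\sigma^2),q(x/2)^r)$, there is $\kappa>0$, independent of $(z_n)$, such that
$$
\mathbb P(|S_n|\ge z_n)\le\exp\big(-\kappa\min(z_n^2/n,z_n^r)\big)\qquad\text{for } n \text{ large}.
$$
This holds for $z_n=u_nx_n$ with any $u_n\to\infty$. Hence there are $R_0$ and $n_0$ such that $\mathbb P(|S_n|\ge ux_n)\le e^{-\kappa w_nu^r}$ for all $u\ge R_0$ and $n\ge n_0$. Summing over unit intervals, we see that the contribution of $\{|u|\ge R\}$ to the left side of (7) tends to $-\infty$ as $R\to\infty$. ∎

The next result collects standard facts on weighted equilibrium measures; see [11, Sections I.1 and I.3–I.5], with the external field $Q/s$. It holds for any continuous $Q$ on $\mathbb R$ such that $Q(u)/\log|u|\to\infty$ as $|u|\to\infty$.

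**Theorem 8** (Equilibrium potentials). *For each $s>0$, there are a positive measure $\rho_s$ of mass $s$, with compact support $E_s\subset\mathbb R$, and a constant $k_s$ such that*
$$
U_s(z)=k_s+\int\log|z-\xi|\,\rho_s(d\xi)
$$
*is finite and continuous on $\mathbb C$, $U_s\le Q$ on $\mathbb R$, and $U_s=Q$ on $E_s$. If $f$ is subharmonic on $\mathbb C$, $f\le Q$ on $\mathbb R$, and $f(z)\le s\log|z|+O(1)$ at infinity, then $f\le U_s$ on $\mathbb C$.*

In particular, $U_s$ is nondecreasing in $s$. We write $U=\sup_sU_s$, which agrees with (3) in case (T). The compact sets
$$
F_s=\{u\in\mathbb R\ ;\ U_s(u)=Q(u)\}
$$
contain $E_s$ and increase with $s$. We set $F=\bigcup_sF_s$.

Potentials can be approximated by polynomials in the usual way.

**Lemma 9.** *Let $\tau$ be a positive measure of mass $s$ with compact support in $\mathbb C$. Suppose that $f(z)=k+\int\log|z-\xi|\,\tau(d\xi)$ is finite and continuous. Then there are real polynomials $P_n\ge0$, of degree at most $sw_n$, such that:*

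- *$w_n^{-1}\log P_n\le f+o(1)$ uniformly on $\mathbb R$;*
- *$w_n^{-1}\log P_n\to f$ locally uniformly on $\mathbb R\setminus\operatorname{supp}\tau$.*

*Proof.* Choose $\lfloor sw_n/2\rfloor$ points $\xi_{n,j}\in\operatorname{supp}\tau$ such that $2w_n^{-1}\sum_j\delta_{\xi_{n,j}}\to\tau$ weakly, and set
$$
P_n(u)=e^{w_nk}\prod_j|u-\xi_{n,j}|^2 .
$$
The second item is immediate. For the first, bound the kernel above by $\log\max(|u-\xi|,\delta)$. The potentials with this kernel converge locally uniformly as $n\to\infty$. By Dini's theorem, their limits decrease locally uniformly to $f$ as $\delta\downarrow0$. Finally, for large $|u|$, we have $w_n^{-1}\log P_n(u)-f(u)\le O(1/|u|)$ uniformly in $n$. ∎

From now on, $Z$ denotes a standard Cauchy random variable. Recall that
$$
\mathbb E\log|Z-\zeta|=\log\big|\operatorname{Re}\zeta+i(1+|\operatorname{Im}\zeta|)\big|,\qquad\zeta\in\mathbb C. \tag{9}
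$$
The right side is at least $\log|\zeta|$ and at least $\log|i-\zeta|$. By factorization, every complex polynomial $T$ therefore satisfies
$$
\max\big(\log|T(0)|,\ \log|T(i)|\big)\le\mathbb E\log|T(Z)|. \tag{10}
$$

## 4 Proof of Theorems 2 and 3

Let $(Y_n)$ be matching, and let $\nu_n$ be the law of $Y_n/x_n$. Every polynomial has the same integral under $\nu_n$ and under $\mu_n$.

### 4.1 Bounds given by the moments

**Proposition 10.** *Let $x>0$. In each of the cases (G), (T) and (J),*
$$
\limsup\frac1{w_n}\log\nu_n[x,\infty)\le-\inf_{[x,\infty)}U. \tag{11}
$$
*If moreover $x\in E_s$ for some $s$, then, for every $\delta>0$,*
$$
\liminf\frac1{w_n}\log\nu_n(x-\delta,x+\delta)\ge-Q(x). \tag{12}
$$

*Proof.* Fix $s>0$ and $0<\delta<x$. Let $D$ be the open disc of center $x$ and radius $\delta$, and let $\omega(\delta)$ be the oscillation of $U_s$ on $\overline D$.

Let $f$ be the continuous function that equals $U_s$ outside $D$ and is harmonic in $D$. It is $k_s$ plus the potential of the measure obtained by sweeping the mass of $\rho_s$ in $D$ onto $\partial D$. We have $U_s\le f\le U_s+\omega(\delta)$ everywhere, and $|f-U_s(x)|\le\omega(\delta)$ on $D$. Let $P_n$ be the polynomials that Lemma 9 associates with $f$.

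*Upper bound.* Since $f\le Q+\omega(\delta)$ on $\mathbb R$, (7) gives
$$
\int P_n\,d\nu_n=\int P_n\,d\mu_n\le e^{w_n(\omega(\delta)+o(1))}.
$$
On $[x-\delta/2,x+\delta/2]$, we have $P_n\ge e^{w_n(U_s(x)-\omega(\delta)-o(1))}$. Therefore
$$
\limsup w_n^{-1}\log\nu_n(x-\delta/2,x+\delta/2)\le-U_s(x)+2\omega(\delta).
$$
The right side is arbitrarily close to $-U(x)$ when $s$ is large and $\delta$ is then small. This applies at every point of a compact interval $[x,R]$, and a finite cover gives (11) with $[x,R]$ on the left side.

By (7), $\int u^{2\lfloor w_n\rfloor}d\nu_n\le e^{O(w_n)}$. Markov's inequality then shows that $\limsup w_n^{-1}\log\nu_n[R,\infty)$ tends to $-\infty$ as $R\to\infty$. This proves (11).

*Lower bound.* If $x\in E_s$, then $U_s$ is not harmonic in $D$. The maximum principle gives $f(x)>U_s(x)=Q(x)$. Consider the polynomial
$$
T_n(u)=\big(\delta^2-(u-x)^2\big)P_n(u).
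$$
It is nonnegative on $(x-\delta,x+\delta)$. By (6), its $\mu_n$-integral over this interval is at least $e^{w_n(f(x)-Q(x)+o(1))}$.

Outside this interval, $T_n\le0$ and $f=U_s\le Q$. By (7), the $\mu_n$-integral of $|T_n|$ there is at most $e^{o(w_n)}$. Hence, for $n$ large,
$$
1\le\int T_n\,d\mu_n=\int T_n\,d\nu_n\le\delta^2e^{w_n(Q(x)+\omega(\delta)+o(1))}\,\nu_n(x-\delta,x+\delta).
$$
The left side of (12) is nondecreasing in $\delta$, and $\omega(\delta)\to0$ as $\delta\to0$. This proves (12). ∎

**Remark 11.** All the polynomials above have degree $O(w_n)$. So Theorem 2 and the bounds of Theorem 3 remain true if only the first $m_n$ moments of $Y_n$ and $S_n$ agree, where $m_n/w_n\to\infty$.

### 4.2 Location of the supports

For even fields, it is classical that convexity in $\log u$ rules out gaps in the support [11, Section IV.1]. A reflection argument gives the same conclusion on the positive half-line under the sole condition $Q(-u)\ge Q(u)$ for $u>0$, which holds in our three cases.

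**Lemma 12.** *On each interval of $(0,\infty)\setminus E_s$, the function $U_s$ is concave in $\log u$.*

*Proof.* Let $V(z)=U_s(-\bar z)-U_s(z)$ for $\operatorname{Re}z\ge0$. This function is continuous, and it vanishes on the imaginary axis and at infinity. If $u>0$ and $V(u)<0$, then
$$
U_s(-u)<U_s(u)\le Q(u)\le Q(-u),
$$
so $-u\notin E_s$. Hence $V$ is superharmonic on the open set $\{V<0\}$. By the minimum principle, this set is empty.

The derivative of $V$ in the real direction at $iu$ is therefore nonnegative. This reads
$$
\int\frac{\xi}{u^2+\xi^2}\,\rho_s(d\xi)\ge0,\qquad u>0 .
$$
For $u>0$ and any real $\xi\ne u$, of either sign, we have $\xi/(u-\xi)^2\ge\xi/(u^2+\xi^2)$. Thus, for $u\in(0,\infty)\setminus E_s$,
$$
\big(uU_s'(u)\big)'=-\int\frac{\xi}{(u-\xi)^2}\,\rho_s(d\xi)\le0 . \qquad ∎
$$

**Lemma 13.** *(i) Let $\alpha<\beta$ belong to $F_s$. Suppose that $Q$ is strictly convex on $[\alpha,\beta]$, or that $\alpha>0$ and $Q$ is strictly convex in $\log u$ on $[\alpha,\beta]$. Then $[\alpha,\beta]\subset E_s$.*

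*(ii) The set $F$ contains arbitrarily small and arbitrarily large positive numbers.*

*Proof.* (i) Suppose that $(\alpha,\beta)\setminus E_s$ is nonempty, and take one of its components. Its endpoints lie in $F_s$. On it, $U_s$ is concave because the logarithm is. If $\alpha>0$, $U_s$ is also concave in $\log u$ there, by Lemma 12. So $Q-U_s$ is strictly convex in $u$ or in $\log u$, and it vanishes at both endpoints. It is then negative in between, which contradicts $U_s\le Q$.

(ii) The function $s\log|u|-Q(u)$ attains its maximum over $\mathbb R$ at some $u_s>0$. Applying Theorem 8 to $f(z)=Q(u_s)+s\log|z/u_s|$ gives $u_s\in F_s$. For every $u>0$,
$$
Q(u_s)-s\log u_s\le Q(u)-s\log u .
$$
As $s\to\infty$, this gives $\liminf u_s\ge u$, so $u_s\to\infty$. As $s\to0$, it shows that $u_s$ is bounded and that $\limsup Q(u_s)\le Q(u)$, so $u_s\to0$. ∎

*Proof of Theorem 2.* In cases (G) and (J), $Q$ is strictly convex in $\log u$ on $(0,\infty)$. By Lemma 13, every $x>0$ belongs to some $E_s$, so $U=Q$ on $(0,\infty)$. Apply (11) at $x=1$, and (12) at points $x\downarrow1$ with $\delta=x-1$. This gives $w_n^{-1}\log\nu_n[1,\infty)\to-Q(1)$. ∎

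### 4.3 The window

In the rest of the paper we are in case (T). By Lemma 13(ii), we may define
$$
a=\sup\big(F\cap(0,c]\big)>0,\qquad b=\inf\big(F\cap[c,\infty)\big)<\infty .
$$
Lemmas 6 and 13 give
$$
(0,a)\cup(b,\infty)\subset\bigcup_sE_s, \tag{13}
$$
so $U=I$ on $(0,a)\cup(b,\infty)$. No $E_s$ meets $(a,b)$.

**Lemma 14.** *The function $U$ is continuous and increasing on $(0,\infty)$, concave in $\log u$ on $[a,b]$, and $\{x>0\,;\,U(x)<I(x)\}=(a,b)$. Either $a=c=b$ or $a<c<b$.*

*Proof.* For $s$ large, let $a_s=\max(F_s\cap(0,c])$ and $b_s=\min(F_s\cap[c,\infty))$. Then $a_s\uparrow a$ and $b_s\downarrow b$. By Lemma 12, $U_s$ is concave in $\log u$ on $[a_s,b_s]$, with endpoint values $I(a_s)$ and $I(b_s)$.

If $a=b$, then $U(c)\ge\lim I(a_s)=I(c)$. So $U=I$ on $(0,\infty)$, and the lemma holds.

Suppose $a<b$. Letting $s\to\infty$, we see that $U$ is concave in $\log u$ on $[a,b]$. In this variable it lies above the chord of $I$ and below $I$. Hence it is continuous on $[a,b]$ and equals $I$ at both endpoints. For $a\le x<b$, we have $U(x)\le I(x)<U(b)$, so concavity shows that $U$ is increasing.

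Finally, $I-U$ is nonnegative and vanishes at $a$ and $b$. It is strictly convex in $\log u$ on $[a,c]$ and on $[c,b]$. If $a<c$, it is therefore positive on $(a,c]$, which forces $c<b$. If $c<b$, it is positive on $[c,b)$, which forces $a<c$. ∎

When $q_-<\infty$ or $\epsilon>1/2$, define
$$
\psi(z)=\begin{cases}z&\text{if }q_-<\infty,\\ z+z^2&\text{if }q_-=\infty\text{ and }\epsilon>1/2.\end{cases} \tag{14}
$$
In the second case, $\psi\ge-1/4$ on $\mathbb R$ and $2r<1$.

**Lemma 15.** *One has $a<b$ if and only if $q_-<\infty$ or $\epsilon>1/2$.*

*Proof.* Suppose first that $q_-<\infty$ or $\epsilon>1/2$. Apply (10) to $T(z)=c+\psi(\delta z)-\xi$ and integrate against $\rho_s(d\xi)$. This gives
$$
U_s(c)\le\mathbb E\,U_s(c+\psi(\delta Z))\le\mathbb E\,I(c+\psi(\delta Z)).
$$
Set $H(z)=I(c+\psi(z))+I(c+\psi(-z))-2I(c)$. Letting $s\to\infty$, we get
$$
U(c)-I(c)\le\frac\delta\pi\int_0^\infty\frac{H(z)}{z^2+\delta^2}\,dz .
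$$
At infinity, $H(z)$ is $O(z^r)$ in the first case of (14) and $O(z^{2r})$ in the second. So $H(z)/z^2$ is integrable at infinity. As $z\downarrow0$, we have $H(z)\sim(I'(c+)-I'(c-))z$, and this coefficient is negative by Lemma 6. The integral therefore tends to $-\infty$ as $\delta\to0$. Hence $U(c)<I(c)$, and $a<b$.

Suppose now that $q_-=\infty$ and $\epsilon\le1/2$. We first show that $F$ is unbounded below. Otherwise, all the $E_s$ lie in some half-line $[-R,\infty)$. For $\xi\ge-R$, (9) gives $\mathbb E\log|Z^2-R-\xi|=\log(1+R+\xi)$, so
$$
\mathbb E\,U_s(Z^2-R)=U_s(-R-1)\le I(-R-1).
$$
By monotone convergence, $\mathbb E\,U(Z^2-R)<\infty$. This is impossible, because $U(u)\sim qu^r$ as $u\to\infty$ and $2r\ge1$.

Since $I$ is strictly convex on $(-\infty,0]$, Lemma 13(i) now shows that $U(u)=u^2/(2\sigma^2)$ near $-\infty$. By (9) and monotone convergence, $U_s(i)=\mathbb E\,U_s(Z)\to\infty$.

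If $a<b$, the functions $U_s$ form an increasing family of harmonic functions on the connected open set $(\mathbb C\setminus\mathbb R)\cup(a,b)$. Harnack's theorem then gives $U_s(c)\to\infty$, which contradicts $U_s(c)\le I(c)$. Hence $a=b$. ∎

*Proof of Theorem 3.* Lemmas 14 and 15 give the properties of $U$ and (i). Since $U$ is increasing, (11) gives the upper bounds in (ii) and (iii). If $x\in(0,a)\cup[b,\infty)$, then by (13) we may apply (12) at points $x'\downarrow x$ with $\delta=x'-x$. This gives the lower bound in (ii). The lower bound in (iii) follows from the one at $b$. ∎

## 5 Proof of Theorem 4

The conditions on $K$ are necessary, by Theorem 3(iii) and the monotonicity of tails. For the converse, we remove the mass of $\mu_n$ from the window, put a prescribed measure in its place, and restore all the moments by changing the density elsewhere. This requires a bound on polynomials that is uniform in the degree.

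### 5.1 A bound valid for all polynomials

Let $p_n(u)=\ell_n\,\mathbb E\,p(u\ell_n-S_{n-1})$ be the density of $\mu_n$.

**Lemma 16.** *Let $\eta,R>0$. For $n$ large,*
$$
p_n(u)\ge\exp\big(-v_n((1+\eta)I(u)+\eta)\big)
$$
*for all $u\in\mathbb R$ if $q_-<\infty$, and for all $u\ge-R$ if $q_-=\infty$.*

*Proof.* For $u\ge2$, restrict the expectation to $\{|S_{n-1}|\le\ell_n\}$, whose probability tends to $1$. By (2), for $n$ large and all such $u$,
$$
p_n(u)\ge\exp\big(-(1+\eta/2)q(u+1)^rv_n\big).
$$
Since $q(u+1)^r\sim I(u)$, this proves the bound for all $u$ larger than a constant. If $q_-<\infty$, the same argument applies near $-\infty$.

It remains to treat $u$ in a compact interval. Fix $\delta>0$ and choose $O=(k\delta,(k+1)\delta)\subset(u-3\delta,u-\delta)$ with $k\in\mathbb Z$. Only finitely many such intervals are needed. Restrict the expectation to $\{S_{n-1}/\ell_n\in O\}$. By (2), (6) and $\ell_{n-1}\sim\ell_n$, uniformly in $u$,
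$$
-v_n^{-1}\log p_n(u)\le\inf_OI+2q(3\delta)^r+o(1).
$$
We conclude by taking $\delta$ small. ∎

Write $\|P\|_n=\int|P|\,d\mu_n$.

**Lemma 17.** *Let $\eta>0$. For $n$ large, every real polynomial $P$ and every $x\in[a,b]$ satisfy*
$$
|P(x)|\le e^{v_n(U(x)+\eta)}\,\|P\|_n .
$$

*Proof.* Since $a<b$, the polynomial $\psi$ of (14) is defined. If $q_-<\infty$, let $\Omega=\mathbb R$. If $q_-=\infty$, let $\Omega=[-R,\infty)$, where $R$ is chosen so that
$$
q|x|^r\,\mathbb E|Z|^{2r}\le \frac{x^2}{2\sigma^2}\qquad\text{for }|x|\ge R. \tag{15}
$$

Let $W=\psi(\delta Z)$. The function $I$ is $r$-Hölder on $\Omega+\psi(\mathbb R)$, and $\mathbb E|W|^r\to0$ as $\delta\to0$. We may thus fix $\delta$ such that
$$
\mathbb E\,I(x+W)\le I(x)+\eta\qquad\text{for all }x\in\Omega .
$$
The density $g$ of $W$ is bounded, apart from at most one inverse square root singularity. So $\mathbb E\log_+g(W)<\infty$.

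Normalize $\|P\|_n=1$ and let $x\in\Omega$. Jensen's inequality gives
$$
\mathbb E\log\frac{|P(x+W)|\,p_n(x+W)}{g(W)}\le\log\|P\|_n=0 .
$$
Combining this with (10) and Lemma 16, we get
$$
\log|P(x)|\le\mathbb E\log|P(x+W)|\le\mathbb E\log_+g(W)+v_n\big((1+\eta)(I(x)+\eta)+\eta\big).
$$
Thus, for $n$ larger than a threshold independent of $P$ and of $x\in\Omega$,
$$
f(x):=\frac{\log|P(x)|}{(1+\eta)v_n}-3\eta\le I(x). \tag{16}
$$

If $q_-=\infty$ and $x<-R$, apply (10) to $T(z)=P(|x|z^2)$, for which $T(i)=P(x)$. By (16) on $[0,\infty)$ and (15),
$$
f(x)\le\mathbb E f(|x|Z^2)\le\mathbb E\,I(|x|Z^2)\le q|x|^r\,\mathbb E|Z|^{2r}\le I(x).
$$
So (16) holds on all of $\mathbb R$ in both cases. The function $f$, viewed on $\mathbb C$, belongs to $\mathcal L$, and (3) yields $f\le U$. Since $U$ is bounded on $[a,b]$ and $\eta$ is arbitrary, the lemma follows. ∎

### 5.2 Construction of the matching sequence

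Let $K$ be nondecreasing on $(a,b)$, with $U\le K\le I(b)$. Let $(d_k)_{k\ge1}$ be a dense sequence in $(a,b)$ that contains all the discontinuities of $K$. For integers $j>2/(b-a)$, set
$$
B_j=[a+1/j,\ b-1/j],\qquad\tau_{n,j}=\sum_{k=1}^je^{-v_n(K(d_k)+1/j)}\,\delta_{d_k}.
$$
We have $K\ge U$ and $\max_{B_j}(U-I)<0$. By Lemma 17 with $\eta$ small enough, and by (7), there is $n_j$ such that, for all $n\ge n_j$ and all real polynomials $P$,
$$
\int|P|\,d\tau_{n,j}\le\tfrac13\|P\|_n,\qquad\int_{B_j}|P|\,d\mu_n\le\tfrac13\|P\|_n .
$$
Consequently, the linear form $L(P)=\int_{B_j}P\,d\mu_n-\int P\,d\tau_{n,j}$ satisfies
$$
|L(P)|\le\tfrac23\|P\|_n\le\int_{\mathbb R\setminus B_j}|P|\,d\mu_n .
$$
By the Hahn–Banach theorem and the duality between $L^1$ and $L^\infty$, there is a real measurable function $\varphi_{n,j}$ with $|\varphi_{n,j}|\le1$ such that
$$
L(P)=\int_{\mathbb R\setminus B_j}P\varphi_{n,j}\,d\mu_n\qquad\text{for all }P .
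$$
The measure
$$
\nu_{n,j}=\tau_{n,j}+(1+\varphi_{n,j})\mathbf 1_{\mathbb R\setminus B_j}\,\mu_n
$$
is nonnegative and gives every polynomial the same integral as $\mu_n$. In particular, it is a probability measure.

Choose $j(n)\to\infty$ so slowly that $n\ge n_{j(n)}$ for $n$ large and $\log j(n)=o(v_n)$. Let $Y_n/\ell_n$ have law $\nu_{n,j(n)}$, and take $Y_n=S_n$ for the finitely many remaining $n$. This sequence is matching. For $x\in(a,b)$ and $n$ large,
$$
\tau_{n,j(n)}[x,b)\le\mathbb P(Y_n\ge x\ell_n)\le\tau_{n,j(n)}[x,b)+2\mu_n[b-1/j(n),\infty).
$$
By the choice of $(d_k)$,
$$
\frac1{v_n}\log\tau_{n,j(n)}[x,b)\to-\inf\{K(d_k)\,;\,d_k\ge x\}=-K(x).
$$
By Theorem 1 and the continuity of $I$,
$$
\frac1{v_n}\log\mu_n[b-1/j(n),\infty)\to-I(b)\le-K(x).
$$
This proves Theorem 4. ∎

## 6 Proof of Proposition 5

Here $I$ is even, and so are $U_s$ and $U$, by their maximality. Lemma 14, together with Lemma 13(i) near $0$, shows that $U=I$ on $E=\{u\in\mathbb R\,;\,|u|\notin(a,b)\}$. On $(a,b)$, the function $uU'(u)$ is nonnegative, nonincreasing and at most $aI'(a)$. So the restriction of $U$ to $\mathbb R$ is Lipschitz. Since $I'(u)=O(|u|^{-\epsilon})$ at infinity, its derivative belongs to $L^m(\mathbb R)$ for any fixed finite $m>\max(2,1/\epsilon)$.

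On the upper half-plane, each $U_s$ is the Poisson integral of its boundary values. By monotone convergence, the same holds for $U$, and in particular $U(iy)=o(y)$ as $y\to\infty$. By Harnack's theorem, $U$ is harmonic on $\mathbb C\setminus E$. It is also invariant under conjugation. Hence $G=\partial_xU-i\partial_yU$ is holomorphic on $\mathbb C\setminus E$ and equals $U'$ on the two gaps.

We use standard facts on the Hardy spaces of the upper half-plane [5, Chapters II and III]. The real part of $G$ is the Poisson integral of $U'$. By M. Riesz's theorem, $G$ belongs to $H^m$ up to an imaginary constant. This constant vanishes because $U(iy)=o(y)$.

Let $\Theta(z)$ be the square root of $(z^2-a^2)(z^2-b^2)$ on the upper half-plane that is asymptotic to $z^2$. Its boundary values are
$$
\Gamma\ \text{ on }\{|u|>b\},\qquad-\Gamma\ \text{ on }(-a,a),\qquad\pm i\Gamma\ \text{ on }\pm(a,b).
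$$
Both $1/\Theta$ and $z/\Theta$ belong to $H^{m'}$ for $1<m'<2$. By Hölder's inequality, $G/\Theta$ and $zG/\Theta$ belong to $H^1$. On the real line, $\operatorname{Re}(G/\Theta)$ equals $I'/\Theta$ almost everywhere on $E$, and it vanishes on the gaps.

A function of $H^1$ has integral zero on $\mathbb R$. Taking the real part of this identity for $zG/\Theta$ gives the first equation of (5). The second holds because $U(a)=I(a)$ and $U(b)=I(b)$.

The Schwarz formula gives
$$
\frac{G(z)}{\Theta(z)}=\frac1{\pi i}\int_E\frac{I'(u)}{\Theta(u)(u-z)}\,du .
$$
Letting $z\to x\in(a,b)$ and grouping $u$ with $-u$, we obtain (4).

Finally, as $x$ tends to $a$ or to $b$, only an arbitrarily small neighborhood of that endpoint contributes to (4). Since $\int_0^\infty h^{1/2}t^{-1/2}(t+h)^{-1}dt=\pi$ for all $h>0$, we find $U'(a+)=I'(a)$ and $U'(b-)=I'(b)$. So $U$ is continuously differentiable on $(0,\infty)$. ∎
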